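# A Short Convergence Proof for Quadratic Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratic matrix factorization (QMF) fits a quadratic surface to data by cycling through regression, projection and normalization. The main theorem of Zhai, Chen and Sun describes the limit points of this algorithm. This paper proves that theorem in full from one chain of two inequalities and continuity. The same chain shows that the theorem's growth assumption is not needed for stationarity. We also give a direct proof of the companion theorem on quadratic projection, with twice the original Hessian bound and an explicit linear rate. Both proofs use only elementary calculus and linear algebra.

## 1 Introduction

A low-rank factorization approximates the columns of a data matrix by points of a flat subspace. For data lying near a curved manifold, Zhai, Chen and Sun [1] replace the subspace by the image of a quadratic map.

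Let $X=[x_1,\dots,x_m]\in\mathbb R^{D\times m}$ be the data and let $\Phi=[\tau_1,\dots,\tau_m]\in\mathbb R^{d\times m}$ be the latent coordinates. Write $\xi(\tau)$ for the vector of all monomials of degree at most two in $\tau$. The polynomial maps $\mathbb R^d\to\mathbb R^D$ of degree at most two are then exactly the maps $\tau\mapsto R\xi(\tau)$. With $T(\Phi)=[\xi(\tau_1),\dots,\xi(\tau_m)]$, the QMF problem is

$$
\min_{R,\Phi}\ \ell(R,\Phi)=\|X-RT(\Phi)\|_{\rm F}^2 . \tag{1}
$$

The algorithm of [1] minimizes over $R$, minimizes over $\Phi$, and then centers and whitens $\Phi$. The main theoretical result of that paper, [1, Theorem 3], concerns subsequential limits of the iterates. Under rank conditions and a growth condition, it says that consecutive iterates have the same limit and that this limit satisfies the Karush–Kuhn–Tucker (KKT) condition for (1).

This paper makes three contributions. First, we give a shorter proof of that theorem. The original proof argues separately that the losses converge, that the limiting projection is optimal, that two limiting losses agree, and that the gradients vanish. It also relies on a nearest-point property of whitening. Here a single passage to the limit replaces the four arguments, and the nearest-point property is not used. Second, we reprove the theorem on the inner projection solver, [1, Theorem 2], by a contraction estimate. This removes its appeal to the convergence theory of convex alternating minimization. Third, we show that every accumulation point is stationary without the growth condition. We also give a condition under which this remains true when the inner solver computes the projections.

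### 1.1 Related Work and Paper Organization

The closest work is [1], to which the model, both algorithms and both original theorems are due. We retain its observation that an affine change of latent coordinates can be absorbed into $R$. We also retain its idea of comparing the diagonal and off-diagonal Hessian blocks in the projection problem. All comparisons refer to the arXiv version, and our Theorems 2 and 3 are numbered to match it. The later papers [2], [3], [4] study subspace-constrained models with different updates. We know of no other proof of [1, Theorem 3].

The techniques used here are classical. Grippo and Sciandrone [5] showed that two-block alternating minimization has stationary limit points even when the block minimizers are not unique. Their scheme has no normalization step. We take the device of comparing one term of a subsequence with the next from Razaviyayn, Hong and Luo [6, proof of Theorem 1]. Contraction arguments for best-response iterations appear, for example, in [7], [8]. None of these results is assumed below.

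Section 2 recalls the algorithm and treats the projection solver. Section 3 proves the main theorem, and that proof does not depend on Section 2.1. Section 4 closes with remarks.

### 1.2 Notation

The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $\|\cdot\|_{\rm F}$ is the Frobenius norm. For a matrix $M$, we write $M^\dagger$ for its pseudoinverse, $\sigma_d(M)$ for its $d$-th largest singular value, and $\|M\|_{2,1}$ for the sum of the Euclidean norms of its rows. The centering matrix and the set of normalized coordinates are

$$
C=I_m-\mathbf 1_m\mathbf 1_m^T/m,\qquad
\mathcal G=\{\Phi:\ \Phi\Phi^T=I_d,\ \Phi\mathbf 1_m=0\}.
$$

Finally, $\mathcal S_\alpha=\{\tau\in\mathbb R^d:\|\tau\|\le\alpha\}$.

## 2 Quadratic Matrix Factorization

For fixed $\Phi$, the loss $\ell(\cdot,\Phi)$ is minimized by the least squares solution

$$
L(\Phi)=XT(\Phi)^T\big(T(\Phi)T(\Phi)^T\big)^\dagger .
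$$

For $t=1,2,\dots$, Algorithm 1 of [1] computes

$$
R_t=L(\Phi_{t-1}),\qquad
\widetilde\Phi_t\in\operatorname*{argmin}_{\Phi}\ell(R_t,\Phi),\qquad
\Phi_t=Z_t\widetilde\Phi_tC, \tag{2}
$$

where $Z_t=(\widetilde\Phi_tC\widetilde\Phi_t^T)^{-1/2}$. Since $CC^T=C$ and $C\mathbf 1_m=0$, we have $\Phi_t\in\mathcal G$ for all $t\ge1$.

As in [1], we study an infinite sequence of updates. This presupposes that the minimizers in (2) exist and that each $Z_t$ is defined. The starting point in [1] is given by principal components, but here $\Phi_0$ may be arbitrary.

### 2.1 Quadratic Projection

The middle step of (2) splits over the columns of $\Phi$. Write $R_t\xi(\tau)=c+A\tau+\mathcal B(\tau,\tau)$, where $\mathcal B(\tau,\eta)_k=\tau^TB_k\eta$ for symmetric matrices $B_1,\dots,B_D$. For a data point $x$, put $y=x-c$. The task is to minimize

$$
h(\tau)=\|y-A\tau-\mathcal B(\tau,\tau)\|^2 .
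$$

The solver of [1] works with the symmetric function

$$
g(\tau,\eta)=\tfrac12\|y-A\tau-\mathcal B(\tau,\eta)\|^2+\tfrac12\|y-A\eta-\mathcal B(\tau,\eta)\|^2 ,
$$

which satisfies $g(\tau,\tau)=h(\tau)$. From $\eta_0=0$, it solves the linear least squares problems

$$
\tau_s=\operatorname*{argmin}_\tau g(\tau,\eta_{s-1}),\qquad
\eta_s=\operatorname*{argmin}_\eta g(\tau_s,\eta). \tag{3}
$$

Set $\sigma=\sigma_d(A)$, $a=\|A\|_{2,1}$ and $b=\max_k\|B_k\|$. The hypothesis of [1, Theorem 2] is that $\sigma>0$ and that, for some $\alpha>0$,

$$
(2\|y\|_1+4\alpha a)b+3D\alpha^2b^2\le\sigma^2/4 . \tag{4}
$$

Expanding the squares gives $g=\tfrac12\|y-A\tau\|^2+\tfrac12\|y-A\eta\|^2+e$, where

$$
e=-2\langle y,\mathcal B(\tau,\eta)\rangle+\langle A\tau,\mathcal B(\tau,\eta)\rangle+\langle A\eta,\mathcal B(\tau,\eta)\rangle+\langle\mathcal B(\tau,\eta),\mathcal B(\tau,\eta)\rangle .
$$

We bound the second derivatives of $e$ by counting terms.

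**Lemma 1.** *Under (4), on $\mathcal S_\alpha\times\mathcal S_\alpha$ we have $\|\nabla^2_{\tau\eta}e\|\le\sigma^2/3$, and both $\|\nabla^2_{\tau\tau}e\|$ and $\|\nabla^2_{\eta\eta}e\|$ are at most $\sigma^2/6$.*

**Proof.** Each term of $e$ is a multilinear form evaluated at $p$ copies of $\tau$ and $q$ copies of $\eta$, with $(p,q)=(1,1),(2,1),(1,2),(2,2)$ respectively. Since $\|\mathcal B(u,v)\|_\infty\le b\|u\|\|v\|$ and $\|Au\|_1\le a\|u\|$, these forms are bounded on unit vectors by $K=2\|y\|_1b,\ ab,\ ab,\ Db^2$ respectively.

By the product rule, a mixed second derivative of such a term along unit vectors has $pq$ summands, and a second derivative in $\tau$ has $p(p-1)$. Each summand has absolute value at most $K\alpha^{p+q-2}$. Hence

$$
\|\nabla^2_{\tau\eta}e\|\le2\|y\|_1b+4\alpha ab+4D\alpha^2b^2,\qquad
\|\nabla^2_{\tau\tau}e\|\le2\alpha ab+2D\alpha^2b^2 .
$$

The first bound is at most $4/3$ times the left side of (4), and the second is at most half the first. Symmetry handles $\nabla^2_{\eta\eta}e$. $\square$

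**Theorem 2.** *Assume $\sigma>0$ and (4). Then $\nabla^2g\succeq(\sigma^2/2)I_{2d}$ on $\mathcal S_\alpha\times\mathcal S_\alpha$. If the iterates (3) lie in this set for all large $s$, then $\tau_s$ and $\eta_s$ converge to a common limit $\tau^*$, with error $O((4/25)^s)$. Moreover, $\nabla g(\tau^*,\tau^*)=0$, and $\tau^*$ minimizes $h$ over $\mathcal S_\alpha$.*

**Proof.** We have $\nabla^2g=\operatorname{diag}(A^TA,A^TA)+\nabla^2e$, and Lemma 1 gives $\|\nabla^2e\|\le\sigma^2/6+\sigma^2/3=\sigma^2/2$. This proves the first claim.

List $\eta_0,\tau_1,\eta_1,\tau_2,\dots$ as a single sequence $z_0,z_1,z_2,\dots$, and let $G=\nabla_\tau g$. By the symmetry of $g$, both steps of (3) give $G(z_{n+1},z_n)=0$. Suppose $z_{n-1},z_n\in\mathcal S_\alpha$. The map $G(\cdot,z_n)$ is affine, with matrix $\nabla^2_{\tau\tau}g(z_n,z_n)\succeq\tfrac56\sigma^2I_d$. Therefore

$$
\tfrac56\sigma^2\|z_{n+1}-z_n\|\le\|G(z_n,z_n)\|
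=\|G(z_n,z_n)-G(z_n,z_{n-1})\|\le\tfrac13\sigma^2\|z_n-z_{n-1}\|, \tag{5}
$$

where the last step applies Lemma 1 along the segment from $z_{n-1}$ to $z_n$.

The increments thus eventually shrink by a factor $2/5$ at each step. So $z_n$ converges to some $\tau^*\in\mathcal S_\alpha$ with error $O((2/5)^n)$. In the limit $G(\tau^*,\tau^*)=0$, and by symmetry $\nabla g(\tau^*,\tau^*)=0$. As $g$ is convex on $\mathcal S_\alpha\times\mathcal S_\alpha$, we get $h(\tau^*)\le g(\tau,\tau)=h(\tau)$ for all $\tau\in\mathcal S_\alpha$. $\square$

Theorem 2 contains [1, Theorem 2], which has the Hessian bound $\sigma^2/4$ and no rate. Its boundedness hypothesis holds whenever $\|A^\dagger y\|\le3\alpha/5$. Indeed, $z_0=0$ and $z_1=A^\dagger y$, so (5) gives $\|z_n\|\le\tfrac53\|z_1\|\le\alpha$ by induction.

The argument also repairs a small slip. The proof in [1] bounds the mixed Hessian block by the left side of (4), whose last coefficient is $3$. For $D=d=A=1$, $y=0$, $B_1=b>0$ and $\tau=\eta=\alpha$, that block equals $4\alpha b+4\alpha^2b^2$, so the coefficient must be $4$. As Theorem 2 shows, the statement in [1] is unaffected.

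## 3 Convergence Properties

We now turn to the main theorem. It has the hypotheses of [1, Theorem 3] and includes all of its conclusions. Since (1) is unconstrained, its KKT condition is $\nabla\ell=0$.

**Theorem 3.** *Let $(R_t,\widetilde\Phi_t,\Phi_t)$ be generated by (2), and let $t_1<t_2<\cdots$ satisfy*

$$
\Phi_{t_j}\to\Phi^*,\qquad\Phi_{t_j-1}\to\Phi^{**},\qquad\widetilde\Phi_{t_j}\to\widetilde\Phi^{**}.
$$

*Suppose that $T(\Phi^*)$ and $T(\Phi^{**})$ have full row rank.*

*(a) The limits $R^*=\lim_jR_{t_j+1}$ and $R^{**}=\lim_jR_{t_j}$ exist.*

*(b) Both $\widetilde\Phi^{**}$ and $\Phi^{**}$ minimize $\ell(R^{**},\cdot)$, and $\nabla\ell(R^{**},\Phi^{**})=0$.*

*(c) If, for some $\gamma>0$,*

$$
\ell(R^{**},\Phi^{**})-\ell(R^{**},\widetilde\Phi^{**})\ge\gamma\|\Phi^{**}-\widetilde\Phi^{**}\|_{\rm F}^2, \tag{6}
$$

*then $\Phi^{**}=\widetilde\Phi^{**}=\Phi^*$ and $R^{**}=R^*$. In particular, $(R^*,\Phi^*)$ satisfies the KKT condition for (1).*

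**Proof.** Let $\mu_t$ be the mean of the columns of $\widetilde\Phi_t$, so that $\widetilde\Phi_t=Z_t^{-1}\Phi_t+\mu_t\mathbf 1_m^T$. The map $\tau\mapsto R_t\xi(Z_t^{-1}\tau+\mu_t)$ has degree at most two, so it is a candidate in the regression on $\Phi_t$ that defines $R_{t+1}$. Hence $\ell(R_{t+1},\Phi_t)\le\ell(R_t,\widetilde\Phi_t)\le\ell(R_t,\Phi)$ for every $\Phi$. Taking $\Phi=\Phi_{t-1}$ shows that the left side is nonincreasing in $t$. Thus

$$
\ell(R_s,\Phi_{s-1})\le\ell(R_t,\widetilde\Phi_t)\le\ell(R_t,\Phi)\qquad\text{for all }s>t\text{ and all }\Phi. \tag{7}
$$

(a) On the open set where $T(\Phi)$ has full row rank, the pseudoinverse in $L$ is an inverse, so $L$ is continuous there. Therefore $R_{t_j+1}\to L(\Phi^*)$ and $R_{t_j}\to L(\Phi^{**})$.

(b) Put $s=t_{j+1}$ and $t=t_j$ in (7), and let $j\to\infty$:

$$
\ell(R^{**},\Phi^{**})\le\ell(R^{**},\widetilde\Phi^{**})\le\ell(R^{**},\Phi)\qquad\text{for all }\Phi .
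$$

So both matrices minimize $\ell(R^{**},\cdot)$. Since $R^{**}=L(\Phi^{**})$ minimizes $\ell(\cdot,\Phi^{**})$, both partial gradients vanish at $(R^{**},\Phi^{**})$.

(c) By (b), the left side of (6) is zero, so $\widetilde\Phi^{**}=\Phi^{**}$. This matrix lies in the closed set $\mathcal G$, which gives $\widetilde\Phi_{t_j}C\to\Phi^{**}$ and $\widetilde\Phi_{t_j}C\widetilde\Phi_{t_j}^T\to I_d$. Hence $Z_{t_j}\to I_d$, and (2) yields $\Phi^*=\Phi^{**}$. Applying $L$ gives $R^*=R^{**}$. $\square$

We comment on the role of (6). It cannot be dropped from the equalities in (c). Take $X=0$, $d=1$ and $m=3$, so that $R_t=0$ and every $\Phi$ is a minimizer. Then $\widetilde\Phi_t=\Phi_t=(-1)^t(-1,0,1)/\sqrt2$ is a valid run, and each $T(\Phi_t)$ is an invertible Vandermonde matrix. Along $t_j=2j$ we get $\widetilde\Phi^{**}=\Phi^*=-\Phi^{**}$. The example also shows that the formula $\widetilde\Phi^{**}=\operatorname{argmin}_\Phi\ell(R^{**},\Phi)$ in [1] must be read as membership in the set of minimizers, which is what is proved there.

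Stationarity, on the other hand, needs neither (6) nor globally optimal projections.

**Corollary 4.** *Every accumulation point of $(R_t,\Phi_{t-1})$ satisfies $\nabla\ell=0$. In particular, the point $(R^*,\Phi^*)$ of Theorem 3 does so even if (6) fails. The conclusion remains true if each column of each $\widetilde\Phi_t$ is instead the limit of (3), provided that every such call satisfies all hypotheses of Theorem 2 with some $\alpha\ge1$.*

**Proof.** Let $(R_{t_j},\Phi_{t_j-1})\to(\bar R,\bar\Phi)$ along some subsequence. The inequality $\ell(R_t,\Phi_{t-1})\le\ell(R,\Phi_{t-1})$ passes to the limit, and so does the inequality between the outer terms of (7) with $(s,t)=(t_{j+1},t_j)$. They show that $\bar R$ minimizes $\ell(\cdot,\bar\Phi)$ and that $\bar\Phi$ minimizes $\ell(\bar R,\cdot)$. Hence $\nabla\ell(\bar R,\bar\Phi)=0$.

For the last claim, let $\mathcal U$ be the set of matrices whose columns lie in $\mathcal S_1$. If $\Phi\in\mathcal G$, appending the row $\mathbf 1_m^T/\sqrt m$ gives a matrix with orthonormal rows. So every column of $\Phi$ has squared norm at most $1-1/m$, and $\mathcal G$ lies in the interior of $\mathcal U$.

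Theorem 2 gives $\ell(R_t,\widetilde\Phi_t)\le\ell(R_t,\Phi)$ for all $\Phi\in\mathcal U$. Since $\Phi_t\in\mathcal U$ for $t\ge1$, the derivation of (7) goes through for $\Phi\in\mathcal U$. Thus $\bar\Phi\in\mathcal G$ is an interior minimizer of $\ell(\bar R,\cdot)$ over $\mathcal U$. The argument for $\bar R$ is unchanged, so the gradient again vanishes. $\square$

## 4 Concluding Remarks

This paper derives the main convergence theorem for QMF from the chain (7), and the convergence of the projection solver from the estimate (5). The chain uses the quadratic model only through its closure under affine substitution. Theorem 3 therefore holds, with the same proof, for polynomial maps of any fixed degree.

Two questions are not addressed here. First, Theorem 3, like the original, concerns subsequences and does not assert that the whole outer sequence converges. Second, neither version covers the regularized algorithm of [1]. Its penalty on the quadratic coefficients can change under normalization, so the first inequality in (7) would need a new argument.
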